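\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\text{KL}}}
\newcommand{\LDA}{\mathrm{LDA}}
\newcommand{\DP}{\mathrm{DP}}
\DeclareMathOperator{\Dir}{Dir}

\title{A Short Proof of the Equivalence Between Non-negative Matrix Factorization and Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) with the Kullback--Leibler divergence and latent Dirichlet allocation (LDA) both explain count data by a small number of topics. Geiger and Park proved that NMF turns into LDA once both factors are column-normalized and one of them is given a Dirichlet prior: the log-likelihoods and the variational lower bounds agree up to a constant, and the variational inference algorithms coincide. Here, we deduce all three statements from one identity, without evaluating either bound. We draw a topic for each word from the variational distribution of LDA and count the outcomes. On this sample, the importance weights of the two models differ by a factor that depends only on the data. The argument applies unchanged to arbitrary priors, to probabilistic latent semantic analysis (PLSA), and to importance-weighted bounds.
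\end{abstract}

\section{Introduction}

A collection of documents can be summarized by a few topics with either non-negative matrix factorization (NMF) \cite{lee1999} or latent Dirichlet allocation (LDA) \cite{blei2003}. The two methods describe the data at different resolutions. NMF with the Kullback--Leibler (KL) divergence treats the entries of a term-document matrix as Poisson counts, whereas LDA generates a document word by word and attaches a latent topic to each word.

Links between the two descriptions have been known for a long time \cite{buntine2002,buntine2006}, especially for probabilistic latent semantic analysis (PLSA) \cite{hofmann2001}, in which the topic proportions have no prior \cite{gaussier2005,ding2008}. The main result of Geiger and Park \cite[Section 5]{geiger2024} is an exact equivalence of LDA and NMF with normalized columns and a Dirichlet prior. It covers the likelihood, the variational lower bound, and the variational inference (VI) algorithm. Their proof splits the bound of NMF into four expectations and expands each of them. Two of these contain expected log-factorials of multinomial counts, which cancel at the end. The result is then matched with the bound of LDA, which comes from a second expansion of the same kind \cite[Appendix A]{blei2003}. The likelihoods are compared separately, through a sequence of generative models \cite[Appendices C and D]{geiger2024}.

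In this paper, we compare the two models before any expectation is taken. The likelihood and the bound of a model are $\E[R]$ and $\E[\log R]$ for the same random variable $R$, the importance weight, so it is enough to compare the weights. This leads to the following contributions:

\begin{enumerate}[leftmargin=*]
    \item The full equivalence follows from a single division of probability mass functions (Theorem~\ref{thm:main}). No entropy is computed, and no property of the Dirichlet distribution beyond its support enters the comparison.
    \item The common bound and the explicit updates can be read off from the same weight, without derivatives or Lagrange multipliers (Lemma~\ref{lem:updates}).
    \item The weights agree in distribution up to scale, and not only in the two means above. This extends the equivalence to other priors and to objectives that have no closed form (Corollary~\ref{cor:general}).
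\end{enumerate}

The equivalence itself is due to \cite{geiger2024}, and its ingredients are classical. What we add is the proof, which relies on no result from \cite{geiger2024} or \cite{blei2003}. For the likelihood alone, the usual Poisson--multinomial identity gives an equally short argument \cite[Lemma 1]{carbonetto2021}. The saving lies in the bound and the algorithm, and in treating all three together.

\section{Related work}

\paragraph{Poisson and multinomial models.}
Independent Poisson variables are multinomial given their sum. This fact underlies the comparison of Gamma--Poisson and Dirichlet--multinomial models by Buntine and Jakulin \cite[Lemma 1]{buntine2006}, and of NMF and multinomial topic models by Carbonetto et al.\ \cite{carbonetto2021}. Buntine and Jakulin also observe that bags and sequences of words differ by a combinatorial factor, and remark that the choice between them does not change the resulting algorithms \cite[Sections III.A and VI]{buntine2006}. That remark is the closest precursor of our argument. Zhou et al.\ \cite{zhou2012} state, without the derivation, that Poisson factorization with Dirichlet priors on both factors has the same variational equations as LDA. An approximate relation under a uniform prior is given in \cite{faleiros2016}.

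\paragraph{Importance weights.}
We borrow the description of VI in terms of the random variable $R$ from the literature on importance-weighted inference \cite{burda2016,domke2018}. The reason that counting loses nothing is the one behind the invariance of the KL divergence under sufficient statistics \cite{kullback1951}: a density ratio that depends only on a statistic can be computed from the distribution of that statistic.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of \cite{geiger2024}. There are $V$ terms, $K$ topics, and $D$ documents, and $x_{vd}$ counts the occurrences of term $v$ in document $d$. The simplex of probability vectors in $\R^M$ is $\Delta_{M-1}$. The topic matrix $W\in\Delta_{V-1}^K$ has normalized columns $w_k$, and the topic proportions $h_d\in\Delta_{K-1}$ are the columns of $H$. We write $\Dir_\alpha$ for the Dirichlet density with parameter $\alpha\in\R_{>0}^K$, which is proportional to $\prod_k h_k^{\alpha_k-1}$. Factors with exponent zero and summands with coefficient zero are omitted.

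In both models, the documents are independent, and so are their variational distributions. Log-likelihoods and bounds are therefore sums over documents. We describe a single document and drop the index $d$ whenever possible.

\subsection{Variational inference (VI)}

Let $p(x,y)$ be the joint density of the data $x$ and the latent variables $y$, and let $q$ be a density for $y$. The \emph{importance weight} and the \emph{variational lower bound} are
\begin{equation}\label{eq:weight}
    R = \frac{p(x,y)}{q(y)} \quad\text{with } y\sim q, \qquad\qquad \mathcal{L} = \E[\log R].
\end{equation}
If $q(y)>0$ wherever $p(x,y)>0$, then $\E[R]=\int p(x,y)\,dy = p(x)$ is the likelihood.

Both models below have the parameters $(W,\alpha)$ and the variational parameters $\beta\in\R^K_{>0}$ and $\phi_v\in\Delta_{K-1}$, $v=1,\dots,V$, for each document. Their bounds take values in $[-\infty,\infty)$. In each model, the \emph{VI algorithm} of \cite{geiger2024} fixes $\alpha$ and alternately maximizes $\mathcal{L}$ over $\phi$ and over $(W,\beta)$.

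\subsection{Non-negative matrix factorization (NMF)}

Minimizing the generalized KL divergence between $X$ and $WH$ amounts to maximum likelihood estimation for independent Poisson counts with means $(WH)_{vd}$, and each count can be split into one contribution per topic \cite{cemgil2009}. Adding the prior gives the Dirichlet--Poisson (DP) model. It draws $h\sim\Dir_\alpha$, then independent Poisson variables $z_{vk}$ with means $w_{vk}h_k$, and reports the row sums $x_v=\sum_k z_{vk}$. Under the variational distribution, $h\sim\Dir_\beta$ and the rows $z_v\sim\operatorname{Multinomial}(x_v,\phi_v)$ are independent. For tables $z$ with row sums $x$, the two densities are
\begin{equation}\label{eq:dp}
\begin{split}
    p^{\DP}(x,h,z) &= \Dir_\alpha(h) \prod_{v,k} e^{-w_{vk}h_k}\,\frac{(w_{vk}h_k)^{z_{vk}}}{z_{vk}!}, \\
    q^{\DP}(h,z) &= \Dir_\beta(h) \Big(\prod_v x_v!\Big) \prod_{v,k} \frac{\phi_{vk}^{z_{vk}}}{z_{vk}!},
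\end{split}
\end{equation}
and both vanish for all other tables.

\subsection{Latent Dirichlet allocation (LDA)}

LDA observes a sequence of words $\nu=(\nu_1,\dots,\nu_N)$ of given length, in which term $v$ appears $x_v$ times. It draws $h\sim\Dir_\alpha$ and then, independently for each position $n$, a topic $t_n$ from $h$ and a word $\nu_n$ from $w_{t_n}$. Under the variational distribution, $h\sim\Dir_\beta$ and the topics $t_n\sim\phi_{\nu_n}$ are independent. Thus
\begin{equation}\label{eq:lda}
    p^{\LDA}(\nu,h,t) = \Dir_\alpha(h) \prod_n w_{\nu_n t_n}h_{t_n}, \qquad\quad
    q^{\LDA}(h,t) = \Dir_\beta(h) \prod_n \phi_{\nu_n t_n}.
\end{equation}
As in \cite{geiger2024}, positions carrying the same term share one parameter $\phi_v$. Giving each position its own parameter, as in \cite{blei2003}, produces the same algorithm (see Appendix~\ref{app:updates}).

\section{Connection between NMF and LDA}\label{sec:main}

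The latent table $z$ of NMF can be obtained from the latent sequence $t$ of LDA by counting. This places both importance weights on one probability space, where they can be compared directly.

\begin{theorem}[{cf.\ \cite[Section 5]{geiger2024}}]\label{thm:main}
    Let $X$ be a matrix of counts and let $c(X)=-D-\sum_{v,d}\log x_{vd}!$. Then the following statements hold for all $W\in\Delta_{V-1}^K$ and $\alpha\in\R^K_{>0}$.
    \begin{enumerate}[label=(\roman*)]
        \item The log-likelihoods satisfy $\log p^{\DP}(X \,|\, W,\alpha) = \log p^{\LDA}(\nu \,|\, W,\alpha)+c(X)$.
        \item The bounds satisfy $\mathcal{L}^{\DP}(W,\alpha,\beta,\phi)=\mathcal{L}^{\LDA}(W,\alpha,\beta,\phi)+c(X)$ for all $\beta$ and $\phi$.
        \item The VI algorithms of the two models are identical.
    \end{enumerate}
\end{theorem}

\begin{proof}
    It suffices to treat one document. Draw $(h,t)\sim q^{\LDA}$ and set
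    \[
        z_{vk} = \#\{n : \nu_n=v,\ t_n=k\}.
    \]
    The row $z_v$ tallies $x_v$ independent draws from $\phi_v$. Different rows use different draws, all independent of $h$, so $(h,z)\sim q^{\DP}$. Now divide $p$ by $q$ in each model. In \eqref{eq:lda}, the pair $(v,k)$ occurs at $z_{vk}$ positions, and in \eqref{eq:dp}, the factorials $z_{vk}!$ cancel. Almost surely, therefore,
    \begin{equation}\label{eq:key}
        R^{\LDA} = \frac{\Dir_\alpha(h)}{\Dir_\beta(h)} \prod_{v,k}\Big(\frac{w_{vk}h_k}{\phi_{vk}}\Big)^{z_{vk}},
        \qquad\quad
        R^{\DP} = \frac{e^{-\sum_{v,k}w_{vk}h_k}}{\prod_v x_v!}\, R^{\LDA}.
    \end{equation}
    The normalizations give $\sum_{v,k}w_{vk}h_k=\sum_k h_k=1$, and hence $R^{\DP}=e^{c(x)}R^{\LDA}$ with $c(x)=-1-\sum_v\log x_v!$.

    Taking expectations, for any $\beta$ and any strictly positive $\phi$, gives (i). Taking logarithms and then expectations gives (ii). Adding a constant to a function does not change its maximizers in any block of variables, which gives (iii).
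\end{proof}

The last step shows that the algorithms also agree under any other order of the block updates, and when $\alpha$ is optimized as well. The proof did not require knowing what the updates are. To recover them in the form given in \cite{geiger2024}, let
\[
    \widetilde{h}_{kd} = \exp\big(\E[\log h_{kd}]\big) = \exp\big(\psi(\beta_{kd})-\psi(\textstyle\sum_{k'}\beta_{k'd})\big),
\]
where $\psi$ is the digamma function.

\begin{lemma}[{cf.\ \cite[Algorithms 3 and 5]{geiger2024}}]\label{lem:updates}
    The common bound is
    \begin{equation}\label{eq:bound}
        \mathcal{L}^{\LDA} = \mathcal{L}^{\DP}-c(X) = \sum_{v,k,d} x_{vd}\phi_{vkd}\log\frac{w_{vk}\widetilde{h}_{kd}}{\phi_{vkd}} - \sum_d \KL(\Dir_{\beta_d} \,\|\, \Dir_\alpha),
    \end{equation}
    and the common VI algorithm is Algorithm~\ref{alg:vi}.
\end{lemma}

The formula is the expected logarithm of the left identity in \eqref{eq:key}, and each update sets one KL divergence to zero (see Appendix~\ref{app:updates}). In the updates of $W$ and $\beta$, the first expression is the familiar one for LDA. The second, obtained by substituting $\phi$, is the multiplicative one for NMF.

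\begin{algorithm}[ht]
    \caption{VI algorithm of both models}\label{alg:vi}
    \begin{algorithmic}
        \Require $X$, $\alpha\in\R^K_{>0}$, starting values $W\in\Delta_{V-1}^K$ and $\beta\in\R_{>0}^{K\times D}$
        \Repeat
        \State compute $\widetilde{H}=(\widetilde{h}_{kd})$ from $\beta$
        \State $\phi_{vkd} = w_{vk}\widetilde{h}_{kd}/(W\widetilde{H})_{vd}$ \Comment{for $x_{vd}>0$}
        \State $w'_{vk} \propto \sum_d x_{vd}\phi_{vkd} = w_{vk}\sum_d x_{vd}\widetilde{h}_{kd}/(W\widetilde{H})_{vd}$ \Comment{normalized over $v$}
        \State $\beta'_{kd} = \alpha_k+\sum_v x_{vd}\phi_{vkd} = \alpha_k+\widetilde{h}_{kd}\sum_v x_{vd}w_{vk}/(W\widetilde{H})_{vd}$
        \State $(W,\beta)\gets(W',\beta')$
        \Until{the bound \eqref{eq:bound} has converged}
    \end{algorithmic}
\end{algorithm}

\section{Other priors and objectives}\label{sec:general}

The Dirichlet densities pass through \eqref{eq:key} untouched, so they can be replaced. Give the pair $(W,H)\in\Delta_{V-1}^K\times\Delta_{K-1}^D$ any prior density $\pi$ and any variational density $\rho$, with respect to a common measure. Keep the remaining factors of \eqref{eq:dp} and \eqref{eq:lda} for every document, and let $R^{\DP}$ and $R^{\LDA}$ now denote the weights of the whole corpus.

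\begin{corollary}\label{cor:general}
    For all $\pi$, $\rho$, and $\phi$, the random variables $R^{\DP}$ and $e^{c(X)}R^{\LDA}$ have the same distribution.
\end{corollary}
\begin{proof}
    Draw $(W,H)\sim\rho$ and construct $z$ from $t$ in each document as before. Multiplying \eqref{eq:key} over the documents, with the single factor $\pi(W,H)/\rho(W,H)$ in place of the Dirichlet ratios, gives $R^{\DP}=e^{c(X)}R^{\LDA}$.
\end{proof}

Consequently, the conclusions of Theorem~\ref{thm:main} hold in this generality whenever the bounds are defined. If $\pi=\rho$ is a point mass at $(W,H)$, the likelihoods are those of normalized NMF and of PLSA, and alternating maximization over $\phi$ and $(W,H)$ is the expectation-maximization algorithm. We then recover the equivalence with PLSA from \cite[Section 4]{geiger2024}. Dirichlet priors on both matrices give the statement on variational inference in \cite{zhou2012}. Finally, the importance-weighted bound $\E[\log\frac1M\sum_{m=1}^M R_m]$ of \cite{burda2016}, built from $M$ independent copies of $R$, depends only on the distribution of $R$. It therefore also differs by $c(X)$ between the two models, although for $M>1$ there is no expression like \eqref{eq:bound} to compare.

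\section{Conclusion}

This paper has derived the equivalence of Dirichlet--Poisson NMF and LDA from the proportionality of their importance weights. Identity \eqref{eq:key} also isolates the role of the constraints. The only factor that could distinguish the models is $\exp(-\sum_{v,k}w_{vk}h_k)$, and normalizing both matrices makes it constant.

\appendix

\section{Update equations}\label{app:updates}

In this section, we prove Lemma~\ref{lem:updates} and check that position-specific parameters do not change the algorithm of LDA. We use Gibbs' inequality: for probability distributions $r$ and $s$, the divergence $\KL(r\,\|\,s)=\E_r[\log(r/s)]$ is non-negative and vanishes only for $r=s$. This is a standard way to obtain mean-field updates, cf.\ \cite{blei2017}.

\begin{proof}[Proof of Lemma~\ref{lem:updates}]
    Take the logarithm of $R^{\LDA}$ in \eqref{eq:key}. Since $z_{vk}$ is independent of $h$ and has mean $x_v\phi_{vk}$, taking expectations and summing over the documents gives \eqref{eq:bound}. As a function of $\phi_{vd}$, of $w_k$, or of $\beta_d$ alone, \eqref{eq:bound} equals a constant minus, respectively,
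    \begin{align*}
        &x_{vd}\,\KL(\phi_{vd}\,\|\,\phi^*_{vd}), && \phi^*_{vkd}\propto w_{vk}\widetilde{h}_{kd}, \\
        &\big(\textstyle\sum_{v,d}x_{vd}\phi_{vkd}\big)\,\KL(w^*_k\,\|\,w_k), && w^*_{vk}\propto\textstyle\sum_d x_{vd}\phi_{vkd}, \\
        &\KL(\Dir_{\beta_d}\,\|\,\Dir_{\beta^*_d}), && \beta^*_{kd}=\alpha_k+\textstyle\sum_v x_{vd}\phi_{vkd}.
    \end{align*}
    The first two lines are immediate. For the third, the terms involving $\beta_d$ are
    \[
        \E\bigg[\log\frac{\Dir_\alpha(h_d)\prod_k h_{kd}^{\sum_v x_{vd}\phi_{vkd}}}{\Dir_{\beta_d}(h_d)}\bigg],
    \]
    and the numerator is proportional to $\Dir_{\beta^*_d}(h_d)$. By Gibbs' inequality, the starred values are the maximizers. For fixed $(W,\beta)$, the bound separates over the vectors $\phi_{vd}$, and for fixed $\phi$, it separates over the vectors $w_k$ and $\beta_d$. Hence $\phi^*$ and $(W^*,\beta^*)$ solve the two steps of the VI algorithm, which is therefore Algorithm~\ref{alg:vi}.
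\end{proof}

If $x_{vd}=0$, or if the sum normalizing $\phi^*_{vd}$ or $w_k^*$ vanishes, the bound does not depend on the vector in question, and any value is a maximizer in both models. For $X\neq0$ and a strictly positive starting value of $W$, the sums used in Algorithm~\ref{alg:vi} never vanish, because $w_{vk}$ stays positive for every term $v$ that occurs in the corpus. The generative models require integer counts, but the maximization of \eqref{eq:bound} above is valid for every non-negative real matrix $X$.

Finally, suppose that each position $n$ of a document has its own parameter $\varphi_n\in\Delta_{K-1}$ in place of $\phi_{\nu_n}$. By \eqref{eq:lda}, the part of the bound that involves $\varphi_n$ is $\sum_k\varphi_{nk}\log(w_{\nu_nk}\widetilde{h}_k/\varphi_{nk})$. Gibbs' inequality shows that it is maximized by $\varphi_n=\phi^*_{\nu_n}$. The first step of every iteration thus lands in the family \eqref{eq:lda}, and the iterates are again those of Algorithm~\ref{alg:vi}.

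\end{document}
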